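\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Opt}{\mathcal{A}^*}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\bc}{{\bm{c}}}
\newcommand{\bu}{{\bm{u}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:}\,}{\hfill$\square$\medskip}

\begin{document}

\title{Exact Regret Constants for Multiplayer Bernoulli Bandits with Hidden Actions and Tied Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal coefficient $C(\mu)$ of $\log T$ in the regret of $M$ cooperating players who receive independent Bernoulli rewards and see neither the actions nor the rewards of the others. Any number of joint actions may be optimal. With $\Lambda$ the Lai--Robbins constant, we have $\Lambda/M\le C(\mu)\le\Lambda/\gamma$, where the integer $\gamma\in[1,M]$ depends only on the set of optimal joint actions and is best possible for every such set. The previous coefficient, $2\Lambda$, required observed actions and a known horizon. One anytime algorithm, \texttt{mKL-Audit}, attains $C(\mu)$ under a mild regularity condition and comes within an explicit additive term otherwise. We also show that in general no algorithm attains $C(\mu)$ on all instances at once. For two players, $C(\mu)$ is the value of a semi-infinite linear program, which we solve in a case where it strictly exceeds the centralized constant.
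\end{abstract}

\begin{IEEEkeywords}
Multiplayer bandits, information asymmetry, asymptotic optimality, regret lower bounds
\end{IEEEkeywords}

\section{Introduction}

A single learner facing Bernoulli arms with means $\mu_\ba$ and gaps $\Delta_\ba=\mu^*-\mu_\ba$ has optimal regret $(\Lambda+o(1))\log T$, where
\[
\Lambda=\sum_{\ba:\Delta_\ba>0}\frac{\Delta_\ba}{D_{KL}(\mu_\ba,\mu^*)}.
\]
The lower bound is due to Lai and Robbins \cite{lai}, and KL-UCB attains it \cite{klucb}.

In the model of Chang, Jafarnia-Jahromi and Jain \cite{chang22}, an arm is a joint action of $M$ players who cannot exchange messages. In Problem~B the players see the joint action but draw independent rewards, and in Problem~C the actions are hidden too. Building on \cite{chang23}, Nguyen, Parada and Chang \cite{source} give a bound for Problem~B with a known horizon, whose coefficient of $\log T$ is at best $2\Lambda$. They ask whether the horizon can be dispensed with and whether the players' samples can be pooled. Their bound for Problem~C grows faster than $\log T$ and assumes a unique optimum. Feng et al.\ \cite{feng} obtain $O(\log^2T)$ for Problem~C with heavy tails, and ask for sharper lower bounds. For continuous action sets, \cite{parada} pools samples in Problem~B by encoding estimates in actions.

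A controller that saw all $M$ rewards would have coefficient $\Lambda/M$. In the collision and gossip models the centralized coefficient survives decentralization \cite{wang,newton}, and players can send messages through the rewards themselves \cite{shi,huang}. One might therefore expect $\Lambda/M$ in Problem~C. Ties can make this false. A player who has evidence against the current arm needs to disturb the others' rewards to say so, and it cannot do this if all its deviations lead to equally good arms. It can still steer the exploration toward the arm it suspects. The optimal constant has to account for both effects.

\textbf{Contributions.} For \textbf{Problem C} we identify the optimal coefficient $C(\mu)$ of every instance (Theorems~\ref{thm:lower} and~\ref{thm:upper}). A single deterministic anytime algorithm attains it on all \emph{regular} instances. For regularity it suffices that $M/(1-\mu^*)$ of the $K^M$ joint arms are suboptimal, and some restriction is necessary (Theorem~\ref{thm:impossible}). We show that $C(\mu)\le\Lambda/\gamma$ for an explicit, optimal $\gamma$ (Theorem~\ref{thm:gamma}). On regular instances this improves the \textbf{Problem B} coefficient of \cite{source} by a factor of at least $2\gamma$, without using the actions or the horizon. It also says exactly which patterns of ties can make hidden actions costly. For two players we reduce $C(\mu)$ to a linear program with one variable per arm (Theorem~\ref{thm:two}). All results are asymptotic.

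Several ingredients are borrowed. The constant extends the program of Graves and Lai \cite{graves} by a game over block means, like the one that Komiyama, Tsuchiya and Honda \cite{komiyama} use for single-agent best-arm identification. Estimating first and verifying afterwards goes back to Chernoff \cite{chernoff}. Letting each player test only its own data is standard in zero-rate hypothesis testing \cite{shalaby}. Our two player states resemble those of \cite{marden}, and our agreement routine uses reward signalling in the spirit of \cite{shi,huang}.

\section{Problem Setting and Preliminaries}

Let $M,K\ge2$ and $\A=[K]^M$. An instance is a vector $\mu\in(0,1)^\A$. We ignore constant instances, on which the regret is zero. In round $t$, player $i$ chooses the component $\ba_t[i]$ of the joint arm $\ba_t$. The players then receive independent Bernoulli$(\mu_{\ba_t})$ rewards, each seeing only its own. In \textbf{Problem B} they also see $\ba_t$, and in \textbf{Problem C} they do not. The regret is $R_T(\mu)=\E\sum_{t\le T}\Delta_{\ba_t}$. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$.

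For each horizon $T$, a \emph{policy} draws a profile $\xi$ of deterministic strategies, one per player, from the finite set of such profiles. This allows shared randomness and knowledge of $T$. The policy is \emph{consistent} if $R_T(\theta)=o(T^\alpha)$ for every instance $\theta$ and every $\alpha>0$.

Write $d=D_{KL}$ for the Bernoulli divergence and $d_\ba=d(\mu_\ba,\mu^*)$. We also use
\[
J(q,p)=\min_y\,[d(q,y)+d(p,y)],
\]
where the minimum is at $y=(q+p)/2$. Put $J_\ba=J(\mu_\ba,\mu^*)$.

\begin{lemma}[Elementary bounds]\label{lem:basic}
(a) The mean $x$ of $n$ independent Bernoulli$(y)$ variables satisfies $\Prb(|x-y|>\rho)\le2e^{-2n\rho^2}$ and $\E e^{nd(x,y)}\le n+1$.
(b) For $0<q<p<1$, $J(q,p)$ is increasing in $p$, and it is at least $(p-q)^2$ and at least $\frac{1-p}{2}d(q,p)$. If $p\le\frac12$, it is at least $\frac12d(q,p)$.
\end{lemma}

\begin{proof}
The first bound is Hoeffding's. The second holds because each of the $n+1$ values of $x$ has probability at most $e^{-nd(x,y)}$. For (b), Taylor's formula for the entropy gives
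\[
d(q,p)=\!\int_q^p\!\frac{t-q}{t(1-t)}dt,\quad
J(q,p)=\!\int_q^p\!\frac{\min(t-q,p-t)}{t(1-t)}dt .
\]
Monotonicity and $J\ge(p-q)^2$ follow. The function $2\min(t-q,p-t)-(t-q)$ has integral zero and changes sign once, from positive to negative. Its integral against any decreasing function is therefore nonnegative. Apply this to $1/(t(1-t))$ when $p\le\frac12$. In general apply it to $1/t$, and use $1-p\le1-t\le1$.
\end{proof}

The next lemma is the usual change of measure \cite{lai,gms}, stated for rewards that need not come from any one instance.

\begin{lemma}[Artificial rewards]\label{lem:change}
Fix a consistent policy, a level $p$, and an instance $\theta$ with $\max\theta>p$. Give the players artificial rewards $Z_t^i$, and let $\bm B_t$ be the resulting arms. Let $(\mathcal F_t)$ be a filtration such that $\xi$ and $Z_{<t}$ are $\mathcal F_t$-measurable. Suppose that given $\mathcal F_t$ the $Z^i_t$ are independent Bernoulli$(z^i_t)$, and that some fixed player $j$ has $z^j_t\le p$ for all $t$. Then
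\begin{equation}\label{eq:change}
\E\sum_{t\le T}\sum_{i\le M}d(z^i_t,\theta_{\bm B_t})\ge(1-o(1))\log T,
\end{equation}
where the $o(1)$ depends only on the policy, $p$ and $\theta$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $(\xi,Z)$, and let $P$ be the law of the profile and rewards under $\theta$. By the chain rule and convexity, the left side of \eqref{eq:change} is at least $\mathrm{KL}(Q\|P)$. Put $3\eta=\max\theta-p$, and let $E$ be the event that player $j$ has average reward at most $p+\eta$. The Azuma--Hoeffding and Markov inequalities give
\[
Q(E)\ge1-e^{-2T\eta^2},\qquad P(E)\le\frac{R_T(\theta)}{\eta T}+e^{-2T\eta^2}.
\]
Now use $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.
\end{proof}

\section{Problem C: Lower Bound}

\textbf{Who can be heard.} Let $\Opt$ be the set of optimal arms. For a nonempty group $G\subseteq[M]$, let $\Opt_G$ be the set of arms that agree on $G$ with some optimal arm. These are the arms that the other players can reach while $G$ plays as it would at an optimum. Put $\chi(G)=|\Opt_G\setminus\Opt|$ and
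\begin{equation}\label{eq:gamma}
\gamma=\min_{G:\ \Opt_G\ne\A}|G|\,(1+\chi(G)).
\end{equation}
Taking $G=[M]$ shows that $1\le\gamma\le M$. The alternatives that the other players cannot report to $G$ form the set
\begin{align*}
\Theta_G(p)=\{\theta\in(0,1)^\A:\ &\theta_\bb=p\text{ for all }\bb\in\Opt_G,\\
&\theta_\bc\ge p\text{ for some }\bc\notin\Opt_G\}.
\end{align*}

\textbf{The constant.} A \emph{plan} is a finite sequence of steps. Step $s$ has a weight $w_s>0$, a nominal arm $\ba_s$, and a rule $f^i_s:[0,1]^{s-1}\to[K]$ for each player $i$. A \emph{table} $x$ lists a number $x^i_s\in[0,1]$ for each player and step, representing the mean reward that the player sees there. Given a group $G$ of \emph{followers}, the other players are \emph{dissenters}, and the realized arms are
\[
\bb_s[i]=\begin{cases}\ba_s[i],&i\in G,\\ f^i_s(x^i_1,\dots,x^i_{s-1}),&i\notin G.\end{cases}
\]
The evidence against $\theta$ is
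\[
I(G,\theta,x)=\sum_sw_s\sum_{i\le M}d(x^i_s,\theta_{\bb_s}).
\]
The plan is \emph{valid} for $\mu$ if $I(G,\theta,x)\ge1$ for every nonempty $G$, every $\theta\in\Theta_G(\mu^*)$, and every table with $x^i_s=\mu_{\ba_s}$ for all $i\in G$ and all $s$. The dissenters' rows are arbitrary. The \emph{cost} of the plan is $\sum_sw_s\Delta_{\ba_s}$, and
\begin{equation}\label{eq:C}
C(\mu)=\inf\{\text{cost of a plan valid for }\mu\}.
\end{equation}

Two bounds are immediate. Let $W_\ba$ be the total weight of the steps with nominal arm $\ba$. Taking $G=[M]$ and raising one mean to $\mu^*$ shows that every valid plan has
\begin{equation}\label{eq:W}
W_\ba\ge1/(Md_\ba)\qquad(\ba\notin\Opt).
\end{equation}
Conversely, take one step of weight $1/(\gamma d_\ba)$ for each $\ba\notin\Opt$, and let dissenters play the nominal arm. The followers alone then collect evidence at least $|G|(1+\chi(G))/\gamma\ge1$. Hence
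\begin{equation}\label{eq:sandwich}
\Lambda/M\le C(\mu)\le\Lambda/\gamma .
\end{equation}

\begin{lemma}[Finite nets]\label{lem:net}
For each $\eps>0$ there is a finite set $\mathcal N_G\subseteq\Theta_G(p)$, all of whose members have maximum above $p$, with the following property. Each $\theta\in\Theta_G(p)$ has a $\theta'\in\mathcal N_G$ such that, for all $x\in[0,1]$ and $\bb\in\A$,
\[
d(x,\theta_\bb)\ge d(x,\theta'_\bb)-\eps\mathbf 1\{\bb\notin\Opt_G\}.
\]
\end{lemma}

\begin{proof}
Let $j=\lceil1/(1-p)\rceil$, and choose an integer $m$ with $\log(1+j/m)\le\eps$. Replace each entry $y$ outside $\Opt_G$ by $y'=(\lfloor my\rfloor+j)/(m+j)\in(0,1)$. Both $y/y'$ and $(1-y)/(1-y')$ are at most $1+j/m$, and $y\ge p$ implies $y'>p$.
\end{proof}

\begin{theorem}\label{thm:lower}
In Problem C, every consistent policy satisfies $\liminf_{T\to\infty}R_T(\mu)/\log T\ge C(\mu)$ for every $\mu$.
\end{theorem}

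\begin{proof}
Fix $\eps>0$ and the nets of Lemma~\ref{lem:net} at level $\mu^*$.

\emph{Step 1 (From the policy to a plan).} Run the policy on $\mu$ for $T$ rounds, with arms $\bm A_t$ and rewards $Y^i_t$. Independently draw i.i.d.\ variables $U^i_t$ uniform on $[m]$, with $m$ chosen below. Put $\omega_t=(\xi,Y_{<t},U_{<t})$. The plan has one step $(t,\omega)$ for each $t\le T$ and each value $\omega$ that $\omega_t$ takes with positive probability, in order of increasing $t$. Its weight is $\Prb(\omega_t=\omega)$, and its nominal arm is the corresponding value of $\bm A_t$. The cost of the plan is thus $R_T(\mu)$.

For a table $x$, write $x^i_t$ for its entry at the step $(t,\omega_t)$. The rule of player $i$ at that step is to play the action that $\xi$ assigns to the reward history $(\mathbf 1\{U^i_r\le mx^i_r\})_{r<t}$. Since $\omega_t$ determines $\xi$, $U_{<t}$ and the earlier $\omega_r$, this is a function of earlier entries of row $i$.

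\emph{Step 2 (Evidence on the nets).} Fix $G$ and a table whose follower rows are nominal. Put $Z^i_t=Y^i_t$ for $i\in G$, and $Z^i_t=\mathbf 1\{U^i_t\le mx^i_t\}$ otherwise. In Problem~C a player's action depends only on $\xi$ and its own rewards. On the rewards $Z$, each follower therefore still plays $\bm A_t[i]$. It follows that $\bm B_t$ is the realized arm at step $(t,\omega_t)$, so
\[
I(G,\theta,x)=\E\sum_t\sum_id(x^i_t,\theta_{\bm B_t}).
\]
Given $\omega_t$, the $Z^i_t$ are independent. Their means are $x^i_t\le\mu^*$ for followers and $\lfloor mx^i_t\rfloor/m$ for dissenters. By uniform continuity we can choose $m$, depending only on $T$ and the nets, so that this rounding changes the sum by at most $1$ for each net point. Lemma~\ref{lem:change} gives $I(G,\theta,x)\ge(1-o(1))\log T$, uniformly over $G$, $x$ and $\theta\in\mathcal N_G$.

\emph{Step 3 (All alternatives).} If $\bm B_t\notin\Opt_G$ then $\bm A_t\notin\Opt$, and such steps have total weight at most $R_T(\mu)/\Delta_{\min}$. By Lemma~\ref{lem:net}, every $\theta\in\Theta_G(\mu^*)$ satisfies
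\[
I(G,\theta,x)\ge L_T:=(1-o(1))\log T-M\eps R_T(\mu)/\Delta_{\min}.
\]
If $L_T>0$, dividing the weights by $L_T$ gives a valid plan. So $R_T(\mu)\ge C(\mu)L_T$, whatever the sign of $L_T$. Rearrange, let $T\to\infty$, and then let $\eps\to0$.
\end{proof}

\section{Problem C: A Matching Algorithm}

The players do not know $\mu$, so they may disagree about which plan to run. We give each plan its own time slot, during which followers of other plans expect the rewards to stay at their usual level. A disagreement then produces evidence by itself. It produces enough when $\mu$ is \emph{regular}, meaning that every nonempty $G\ne[M]$ satisfies
\begin{equation}\label{eq:regular}
|G|\,\chi(G)+\sum_{\ba\notin\Opt_G}J_\ba/d_\ba\ \ge\ M/2 .
\end{equation}
Put $C^+(\mu)=C(\mu)$ if $\mu$ is regular, and $C^+(\mu)=C(\mu)+1/(2\Delta_{\max})$ otherwise.

\begin{lemma}[Regular instances]\label{lem:regular}
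An instance with $S$ suboptimal arms is regular in each of these cases: (a) $S\ge M/(1-\mu^*)$; (b) $S\ge M$ and $\mu^*\le\frac12$; (c) $S\ge M/2$ and $\gamma=M$.
\end{lemma}

\begin{proof}
Each suboptimal arm contributes at least $\min(1,J_\ba/d_\ba)$ to \eqref{eq:regular}, so (a) and (b) follow from Lemma~\ref{lem:basic}(b). For (c), if $\Opt_G=\A$ then $\chi(G)=S$. Otherwise $|G|(1+\chi(G))\ge M>|G|$, which forces $\chi(G)\ge1$ and then $|G|\chi(G)\ge M/2$.
\end{proof}

\textbf{Certificates.} We need plans that tolerate estimation error. Consider a triple $h$ consisting of a nonconstant instance $\nu$, a tolerance $\delta>0$ and a plan. Let $\A^h$ be the optimal set of $\nu$, and define $\A^h_G$ and $\Theta^h_G$ from it as before. Call two numbers \emph{close} if they differ by at most $6\delta$. The triple is a \emph{certificate} if the following hold for every $p'\in(0,1)$ close to $\nu^*$, every nonempty $G$, and every table with $x^i_s$ close to $\nu_{\ba_s}$ for all $i\in G$ and all $s$.

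\smallskip\noindent
(C1) $I(G,\theta,x)\ge1$ for all $\theta\in\Theta^h_G(p')$.

\smallskip\noindent
(C2) Suppose that $G\ne[M]$, that each $y_s\in[0,1]$ is close to $\nu^*$, and that $\vartheta_s\in(0,1)$ equals $p'$ whenever $\ba_s\in\A^h_G$. Then
\[
\sum_sw_s\Big[d(y_s,\vartheta_s)+\sum_{i\in G}d(x^i_s,\vartheta_s)\Big]\ge\frac12 .
\]
The \emph{price} of $h$ is $\sum_sw_s(\nu^*-\nu_{\ba_s}+6\delta)$. It bounds the cost of the plan on any $\mu$ with $\|\mu-\nu\|_\infty\le3\delta$.

\begin{lemma}[A universal list]\label{lem:list}
There is a sequence of certificates $h_1,h_2,\dots$, depending only on $M$ and $K$, with the following property. For every $\mu$ and every $c>C^+(\mu)$, some member has $\A^h=\Opt$, $\|\nu-\mu\|_\infty<\delta$ and price below $c$.
\end{lemma}

\begin{proof}
\emph{One instance.} There is a valid plan of cost below $c$ such that every nonempty $G\ne[M]$ has
\begin{equation}\label{eq:half}
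|G|\sum_{\ba\in\Opt_G}W_\ba d_\ba+\sum_{\ba\notin\Opt_G}W_\ba J_\ba\ge\frac12 .
\end{equation}
If $\mu$ is regular, every valid plan satisfies \eqref{eq:half}, by \eqref{eq:W}. Otherwise append a step of weight $1/(2\Delta_{\max}^2)$ on a worst arm. This costs $1/(2\Delta_{\max})$, and it suffices because $d_\ba\ge J_\ba\ge\Delta_\ba^2$.

Take $\nu=\mu$ and let $\delta\to0$. In (C1) and (C2), first replace each second argument of $d$ that is close to $\mu^*$ by $\mu^*$. This changes each divergence by a uniform $o(1)$, and it maps $\Theta_G(p')$ into $\Theta_G(\mu^*)$. Next replace the follower entries by $\mu_{\ba_s}$ and each $y_s$ by $\mu^*$. The realized arms do not change. With $H$ the binary entropy,
\[
d(x,y)=x\log\tfrac1y+(1-x)\log\tfrac1{1-y}-H(x).
\]
Hence $d(x,y)\ge(1-o(1))d(q,y)-o(1)$ uniformly in $y$ as $x\to q\in(0,1)$. By validity and \eqref{eq:half}, the left sides of (C1) and (C2) are thus at least $1-o(1)$ and $\frac12-o(1)$. Slightly larger weights and a small $\delta$ give a certificate of price below $c$.

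\emph{All instances.} Fix an optimal set and a rational $c$. Consider all certificates with that optimal set and price below $c$. By Lindel\"of's theorem, countably many of their open balls $\{\mu:\|\mu-\nu\|_\infty<\delta\}$ have the same union as all of them. List these certificates over all optimal sets and rationals.
\end{proof}

\textbf{Agreement.} A \emph{block} is a run of rounds in which every player keeps its action fixed. It is \emph{$\rho$-accurate} if every player's mean reward in it is within $\rho$ of the mean of the arm played.

The routine $\mathrm{Agree}(\ell,\mathcal M,\sigma)$ has a finite message set $\mathcal M$ and a map $\sigma:[0,1]^\A\to\mathcal M$, and it uses blocks of length $\ell$. First each arm is played for one block, giving player $i$ estimates $\hat\mu^i$. Then comes one block for each $(j,v,\ba,r)\in[M]\times\mathcal M\times\A\times[K]$. In it everyone plays $\ba$, except that player $j$ plays $r$ if $\sigma(\hat\mu^j)=v$. Player $i$ returns the $v$ of the first such block in which its mean differs from $\hat\mu^i_\ba$ by more than $2\ell^{-1/4}$, or a default if there is none.

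\begin{lemma}[Agreement]\label{lem:agree}
Let $\kappa$ be the smallest positive difference between two entries of $\mu$, and let $\rho=\ell^{-1/4}<\kappa/4$. If all players run $\mathrm{Agree}$ and all its blocks are $\rho$-accurate, then they return the same message, and it equals $\sigma(\hat\mu^j)$ for some $j$.
\end{lemma}

\begin{proof}
A player's test fires exactly when the arm played has mean different from $\mu_\ba$. This event is the same for all players, and it requires $\sigma(\hat\mu^j)=v$. It occurs in some block, because a nonconstant $\mu$ differs on two arms that differ in one coordinate.
\end{proof}

\textbf{Epochs.} Let $\mathcal H_k$ be the longest initial segment of the list with at most $\log k$ steps in total, all weights in $[1/\log k,\log k]$, and all tolerances at least $1/\log k$. Every member of the list eventually lies in $\mathcal H_k$. Let $k_0$ be the first $k\ge3$ with $\mathcal H_k\ne\emptyset$. Let $\sigma_k(\hat\mu)$ be the first $h\in\mathcal H_k$ of least price among those with
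\[
\|\hat\mu-\nu\|_\infty\le2\delta,\quad \A^h=\{\ba:\hat\mu_\ba\ge\max\hat\mu-2k^{-1/4}\},
\]
or $h_1$ if there is none.

In Algorithm~\ref{alg}, the only state that player $i$ keeps between epochs is its component of a \emph{home arm} $\bu$. The timetable does not depend on the rewards, so the players never lose synchrony.

\begin{algorithm}[t]
\caption{\texttt{mKL-Audit} for Problem C (player $i$)}\label{alg}
\small
\begin{algorithmic}[1]
\REQUIRE Players $M$, arms per player $K$
\STATE $\bu[i]\gets1$.
\FOR{$k=k_0,k_0+1,\dots$}
\STATE \textbf{Propose:} $h^i\gets\mathrm{Agree}(k,\mathcal H_k,\sigma_k)$.
\STATE \textbf{Measure:} Play $\bu[i]$ for $k^8$ rounds, with mean $\hat p^i$. Start as a follower if $|\hat p^i-\nu^*|\le3\delta$ for the $\nu,\delta$ of $h^i$, and as a dissenter otherwise.
\FOR{each of $k+\lceil\sqrt k\,\rceil$ passes}
\STATE \textbf{Audit:} For each $h\in\mathcal H_k$ and each of its steps $s$ in order, play a block of $\lceil w_sk\rceil$ rounds, with mean $x^i_s$. Below, $\nu,\delta,\ba_s,f^i_s$ belong to $h$.
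\STATE \quad A follower with $h^i=h$ plays $\ba_s[i]$ and checks that $|x^i_s-\nu_{\ba_s}|\le3\delta$.
\STATE \quad A follower with $h^i\ne h$ plays $\bu[i]$ and checks that $|x^i_s-\hat p^i|\le\delta$.
\STATE \quad A dissenter plays $f^i_s(x^i_1,\dots,x^i_{s-1})$.
\STATE If a check failed, become a dissenter when the pass ends.
\ENDFOR
\STATE \textbf{Alarm:} For each $h\in\mathcal H_k$, $\ba\in\A^h$ and $\bb\in\A$, play a block of $k^8$ rounds. A follower plays $\ba[i]$ if $h^i=h$, and $\bu[i]$ otherwise. A dissenter plays $\bb[i]$.
\STATE \textbf{Repair:} If the mean of some alarm block differs from $\hat p^i$ by more than $2k^{-2}$, set $\bu[i]\gets\mathrm{Agree}(k^8,\A,\argmax)[i]$. Otherwise play $\bu[i]$ for the same number of rounds.
\STATE \textbf{Exploit:} Play $\bu[i]$ for $\lceil e^{k^3/3}\rceil$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A wrong home arm is replaced]\label{lem:epoch}
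Let $\beta_k$ be the probability that $\bu$ is suboptimal after the repair stage of epoch $k$. For every $\mu$ and all large $k$,
\[
\beta_k\le e^{-k^2}\beta_{k-1}+e^{-k^4}.
\]
\end{lemma}

\begin{proof}
Condition on the history before epoch $k$.

\emph{Step 1 (Good event).} Let $\mathcal G$ be the event that all $O(\log k)$ blocks of the measure, alarm and repair stages are $k^{-2}$-accurate. Lemma~\ref{lem:basic}(a) gives $\Prb(\mathcal G^c)\le e^{-k^4}$ for large $k$. Put $p'=\mu_\bu$. On $\mathcal G$, if some arm played in an alarm block has mean other than $p'$, then everyone repairs, and the new home arm is optimal by Lemma~\ref{lem:agree}. Otherwise nobody repairs.

It remains to bound by $e^{-k^2}$, when $p'<\mu^*$, the probability that $\mathcal G$ holds and every arm played in an alarm block has mean $p'$. We work on this event in Steps 2 and 3. We assume nothing about the outcome of the proposal stage.

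\emph{Step 2 (What the silence implies).} Some player is still a follower in the alarm stage, since otherwise every arm would be played there. At most $M$ passes contain a failed check. Fix any other pass, and let $F\ne\emptyset$ be its set of followers. Let $h$ be held by some member of $F$, and put $G=\{i\in F:h^i=h\}$. We claim that
\begin{equation}\label{eq:flat}
\bb\in\A^h_G\text{ and }\bb=\bu\text{ on }F\setminus G\ \Longrightarrow\ \mu_\bb=p'.
\end{equation}
Indeed, choose $\ba\in\A^h$ that agrees with $\bb$ on $G$. In the alarm block $(h,\ba,\bb)$ every player $i$ plays $\bb[i]$, whether or not it has become a dissenter by then.

The measure stage gives $|p'-\nu^*|\le3\delta+k^{-2}\le4\delta$. In the audit blocks of $h$ in this pass, the members of $G$ see means within $3\delta$ of $\nu_{\ba_s}$. The members of $F\setminus G$ see means within $\delta+k^{-2}+4\delta\le6\delta$ of $\nu^*$.

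\emph{Step 3 (Evidence in one pass).} Let $\Xi$ be the sum of $n\,d(x^i,\mu_\bb)$ over all players $i$ and all audit blocks. Here $n$ is the block length, $\bb$ the arm played and $x^i$ the player's mean. We show that the fixed pass contributes at least $k$ to $\Xi$.

If all of $F$ hold the same $h$, then $\mu=p'$ on $\A^h_F$ by \eqref{eq:flat}. Since $\mu^*>p'$, we have $\mu\in\Theta^h_F(p')$. By (C1), the blocks of $h$ contribute at least $k$.

Otherwise two different certificates are held in $F$. Let $h$ be either one. Apply (C2) with $\vartheta_s$ the mean of the arm played at step $s$, and $y_s$ the mean seen by a fixed member of $F\setminus G$. Its hypothesis on $\vartheta_s$ follows from \eqref{eq:flat}. The blocks of each certificate thus contribute at least $k/2$, and the two sets of blocks are disjoint.

\emph{Step 4 (Probability).} We have shown that the event implies $\Xi\ge k^2+k^{3/2}-Mk$. There are $O(k\log k)$ audit blocks, each of length $O(k\log k)$. Given the past, the arm of a block is fixed and the players' means are independent. Applying Lemma~\ref{lem:basic}(a) block by block gives $\E e^{\Xi}\le e^{O(k\log^2k)}$. Markov's inequality completes the proof.
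\end{proof}

\begin{theorem}\label{thm:upper}
(a) For every $\mu$, Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}R_T(\mu)/\log T\le C^+(\mu).
\]
In particular, $R_T(\mu)/\log T\to C(\mu)$ on every regular instance.
(b) For every $\mu$, regular or not, some consistent policy for Problem C has $R_T(\mu)/\log T\to C(\mu)$.
\end{theorem}

\begin{proof}
Fix $c>C^+(\mu)$. For large $k$, epoch $k$ has at most $k^9$ rounds before exploitation.

\emph{Step 1 (Suboptimal home arm).} Put $s_k=\sum_{j\le k}j^2\ge k^3/3+k^2/2$. By Lemma~\ref{lem:epoch},
\[
e^{s_k}\beta_k\le e^{s_{k-1}}\beta_{k-1}+e^{s_k-k^4},
\]
so $\beta_k=O(e^{-s_k})$. Hence $\sum_k(\beta_k\lceil e^{k^3/3}\rceil+\beta_{k-1}k^9)<\infty$. This covers all exploitation, and all epochs that start with a suboptimal home arm.

\emph{Step 2 (Optimal home arm).} For large $k$, outside an event of probability $e^{-\sqrt k}$, the event $\mathcal G$ holds, the proposal blocks are $k^{-1/4}$-accurate, and the audit blocks are $1/(2\log k)$-accurate. The exceptions cost $\sum_kk^9e^{-\sqrt k}<\infty$ in total.

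On the accurate event, all players hold the same $h=\sigma_k(\hat\mu^j)$ by Lemma~\ref{lem:agree}. The estimated optimal set is $\Opt$, and the certificate of Lemma~\ref{lem:list} is eligible. So $h$ has price below $c$, $\A^h=\Opt$, and $\|\mu-\nu\|_\infty\le5\delta/2$. Every player starts as a follower and passes every check. Only optimal arms are then played, except in the proposal stage and in the audit blocks of $h$. The regret of the epoch is at most
\[
O(k\log k)+(k+\lceil\sqrt k\,\rceil)(ck+\log k)=(c+o(1))k^2 .
\]

\emph{Step 3 (Summing).} If $T$ lies in epoch $k$, then $R_T\le(c+o(1))k^3/3$ and $\log T\ge(k-1)^3/3$. Together with Theorem~\ref{thm:lower}, this proves (a).

\emph{Step 4 (A prescribed instance).} For (b), double the weights of all listed certificates. Add to $\mathcal H_k$ one triple with $\nu=\mu$ that satisfies (C1) but perhaps not (C2). The proof of Lemma~\ref{lem:list}, without the appended step, gives such triples with prices tending to $C(\mu)$. Move through them slowly enough that the triple used in epoch $k$ obeys the size limits defining $\mathcal H_k$.

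Of any two distinct members of $\mathcal H_k$, one is now a doubled certificate, whose blocks alone contribute $k$ in Step~3 of Lemma~\ref{lem:epoch}. That lemma therefore still holds. Steps 1--3 give regret $O(\log T)$ on every instance, and coefficient $C(\mu)$ at $\mu$.
\end{proof}

\begin{table}[t]
\caption{Coefficients of $\log T$ in the Regret Bounds}
\label{tab}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Bounds of \cite{source}} & \textbf{This paper (anytime)}\\
\hline
\textbf{B} & $2\Lambda$, known $T$ & $\Lambda/M$, optimal\\
\hline
\textbf{C}, regular & $\infty$, no ties & $C(\mu)\le\Lambda/\gamma$, optimal\\
\hline
\textbf{C}, irregular & $\infty$, no ties & $C(\mu)+1/(2\Delta_{\max})$\\
\hline
\end{tabular}
\end{table}

\section{Problem B and the Cost of Hidden Actions}

Algorithm~\ref{alg} runs unchanged in Problem~B. To measure what hiding the actions costs, we first note how the argument simplifies when they are used.

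\begin{remark}[Observed actions]\label{rem:B}
In Problem~B, let each player spell out its status and the index of $h^i$ with its actions before the repair stage. This takes $O(\log k)$ rounds. Everyone also repairs if there is a dissenter or a disagreement. Only $F=G=[M]$ then occurs in Lemma~\ref{lem:epoch}, so certificates need only (C1) for $G=[M]$. The weights $1/(Md_\ba)$ suffice, and the same proof gives the anytime coefficient $\Lambda/M$ on every instance. Lemma~\ref{lem:change}, applied with the true rewards and one mean raised just above $\mu^*$, gives the matching lower bound.
\end{remark}

Table~\ref{tab} collects the bounds. We now show that the worst ratio between the two problems, for a given optimal set, is exactly $M/\gamma$.

\begin{theorem}\label{thm:gamma}
For every nonempty $\Opt\subsetneq\A$, the supremum of $C(\mu)/\Lambda$ over instances with optimal set $\Opt$ is $1/\gamma$. Thus $C(\mu)=\Lambda/M$ for all these instances if and only if $\gamma=M$.
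\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:sandwich}. Let $G$ attain the minimum in \eqref{eq:gamma}, and put $g=|G|$. Fix an arm outside $\Opt_G$, and let $\Phi$ be the set of $N=K^{M-g}$ arms that agree with it on $G$. Then $\Phi\cap\Opt_G=\emptyset$.

\emph{The instance.} For large $L$, put $\mu^*=p=1-e^{-L^2}/2$. For suboptimal arms put $1-\mu_\ba=(1-p)e^{\lambda_\ba}$, where $\lambda_\ba=L$ on $\Opt_G\setminus\Opt$, $\lambda_\ba=NL$ on $\Phi$, and $\lambda_\ba=L^2$ elsewhere. The last group has mean $\frac12$, and the arms of $\Phi$ share a mean $q\ge\frac12$. We have
\[
d_\ba=(1-\mu_\ba)\lambda_\ba-\mu_\ba\log(p/\mu_\ba)=(\lambda_\ba+O(1))\Delta_\ba ,
\]
so $\Lambda=(\chi(G)+1+o(1))/L$. Also $d(p,q)\le\log(p/q)\le2(p-q)$.

\emph{The table.} Take a valid plan. Give every dissenter the entry $p$ when $\ba_s\in\Opt_G\cup\Phi$, and $\frac12$ otherwise. This fixes the realized arms, which agree with the nominal arms on $G$. Let $W_\Phi=\sum_{\ba\in\Phi}W_\ba$. Some $\bc\in\Phi$ is realized with total weight at most $W_\Phi/N$. Let $\theta=p$ on $\Opt_G\cup\{\bc\}$ and $\theta=\mu$ elsewhere. Validity gives
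\begin{align*}
1&\le g\sum_{\ba\in\Opt_G}W_\ba d_\ba+W_\Phi\Big(\frac{g\,d(q,p)}N+Md(p,q)\Big)\\
&\le(gL+O(1))\sum_\ba W_\ba\Delta_\ba .
\end{align*}
Hence $C(\mu)/\Lambda\ge(1-o(1))/\gamma$ as $L\to\infty$.
\end{proof}

\begin{remark}[Examples]
Suppose that some optimal arm is strict, in that every change of one coordinate makes it suboptimal. Then $\chi(G)\ge M-|G|$, so $\gamma=M$ and the instance is regular, however many other optimal arms there are. At the other extreme, $\Opt=\{\ba:\ba[1]=1\}$ has $\gamma=1$. Removing one arm from this set gives $\gamma=2$, although every player can now spoil some optimal arm.
\end{remark}

\textbf{Two players.} When $M=2$ there is at most one dissenter, and the plans can be eliminated from \eqref{eq:C}. For $i\in\{1,2\}$ and a finitely supported distribution $\pi$ on $\Theta_{\{i\}}(\mu^*)$, put
\[
\psi_i(\ba,\pi)=\max_{\bb:\bb[i]=\ba[i]}\ \min_{x\in[0,1]}\E_{\theta\sim\pi}\big[d(\mu_\ba,\theta_\bb)+d(x,\theta_\bb)\big].
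\]

\begin{theorem}\label{thm:two}
Let $M=2$ and $p=\mu^*$.

(a) $C(\mu)$ is the infimum of $\sum_\ba W_\ba\Delta_\ba$ over $W\in[0,\infty)^\A$, subject to \eqref{eq:W} and
\begin{equation}\label{eq:LP}
\sum_\ba W_\ba\,\psi_i(\ba,\pi)\ge1\quad\text{for all }i\text{ and }\pi .
\end{equation}

(b) If $\mu_{(r,j)}=q_r$ does not depend on the action $j$ of player~2, then
\begin{gather*}
C(\mu)=\sum_{r:q_r<p}\frac{K(p-q_r)}{\Gamma_r},\\
\Gamma_r=d(q_r,p)+\min_x\big[d(x,p)+(K-1)J(q_r,x)\big],
\end{gather*}
and $\Lambda/2<C(\mu)<\Lambda$.
\end{theorem}

\begin{proof}
\emph{Necessity in (a).} Given a valid plan, $i$ and $\pi$, fill in the dissenter's row one step at a time. The earlier entries determine $\bb_s$, and we choose the $x$ that minimizes the expectation in $\psi_i$ for that arm. Averaging $I\ge1$ over $\pi$ gives \eqref{eq:LP}.

\emph{Sufficiency in (a).} This is an approachability argument \cite{blackwell}. Given a feasible $W$, use $n$ sweeps, each with one step of weight $W_\ba/n$ for every $\ba$ with $W_\ba>0$. Suppose that $i$ is the only follower and that its net $\mathcal N=\mathcal N_{\{i\}}$ is nonempty. After sweep $t$, the dissenter can compute
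\[
\ell_t(\theta)=\sum_\ba W_\ba\big[d(\mu_\ba,\theta_\bb)+d(x,\theta_\bb)\big],\qquad\theta\in\mathcal N,
\]
where $\bb$ and $x$ are the realized arm and its own entry at the step for $\ba$. These losses lie in some fixed interval $[0,B]$. Exponential weights \cite[Thm.~2.2]{cbl} produces distributions $\pi_t$ on $\mathcal N$, depending only on earlier losses, such that
\[
\sum_{t\le n}\E_{\pi_t}\ell_t\le\min_{\theta\in\mathcal N}\sum_{t\le n}\ell_t(\theta)+B\sqrt{\tfrac n2\log|\mathcal N|}.
\]
In sweep $t$ the dissenter chooses the arms that attain $\psi_i(\ba,\pi_t)$. Then $\E_{\pi_t}\ell_t\ge1$ by \eqref{eq:LP}. By Lemma~\ref{lem:net}, the evidence is at least $1-B\sqrt{\log|\mathcal N|/(2n)}-2\eps\sum_\ba W_\ba$ on all of $\Theta_{\{i\}}(p)$. The group $G=\{1,2\}$ is covered by \eqref{eq:W}. Take $\eps$ small, then $n$ large, and rescale the weights.

\emph{Lower bound in (b).} Here $\Theta_{\{2\}}(p)$ is empty. Fix a suboptimal row $r$, and let $x^*$ be a minimizer in $\Gamma_r$. Let $\pi$ raise a uniformly chosen entry of row $r$ to $p$, set the rest of that row to $(q_r+x^*)/2$, and leave the other rows unchanged. Then $\psi_1\le\Gamma_r/K$ on row $r$, and $\psi_1=0$ elsewhere. So row $r$ has total weight at least $K/\Gamma_r$.

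\emph{Upper bound in (b).} The minimum in $\Gamma_r$ is positive. It is less than $d(q_r,p)$, because the bracket takes that value at $x=q_r$ and has negative derivative there. Hence $d(q_r,p)<\Gamma_r<2d(q_r,p)$. This gives the strict inequalities, and it shows that $W_{(r,j)}=1/\Gamma_r$ satisfies \eqref{eq:W}.

For any $\pi$, let $\alpha_r$ be the probability that the suboptimal row $r$ has an entry at least $p$, so that $\sum_r\alpha_r\ge1$. Some $\bb$ in that row has $\pi(\theta_\bb\ge p)\ge\alpha_r/K$. Given $x$, put $x'=\min(x,p)$. The quantity $d(q_r,\theta_\bb)+d(x,\theta_\bb)$ is always at least $J(q_r,x')$. When $\theta_\bb\ge p$, it is at least $d(q_r,p)+d(x',p)\ge J(q_r,x')$. Its expectation is therefore at least
\[
\frac{\alpha_r}K\big[d(q_r,p)+d(x',p)\big]+\Big(1-\frac{\alpha_r}K\Big)J(q_r,x')\ge\frac{\alpha_r\Gamma_r}K .
\]
Summing over arms gives \eqref{eq:LP}.
\end{proof}

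In part (b), a quadratic expansion shows that $\Gamma_r/d(q_r,p)\to2K/(K+1)$ as $q_r\uparrow p$. With small gaps, hidden actions thus multiply the optimal regret by about $(K+1)/K$, which is $3/2$ for $K=2$. The separation does not rely on extreme means.

\section{Problem C: Irregular Instances}

Theorem~\ref{thm:upper}(b) tailors the policy to one instance. In general this cannot be avoided.

\begin{theorem}\label{thm:impossible}
For $M=4$ and $K=2$ there are four instances such that no consistent policy for Problem C satisfies $\limsup_TR_T(\mu)/\log T\le C(\mu)$ on all four.
\end{theorem}

\begin{proof}
For large $L$, put $p=1-e^{-L}$ and $q=1-L^{-1/2}$. Then $D:=d(\frac12,p)\sim L/2$ and $D':=d(q,p)\sim\sqrt L$. Let $\mu$ equal $p$ on
\[
\Opt=\{\ba:\ba[1]=1,\ (\ba[2],\ba[3])\ne(2,2)\}
\]
and $\frac12$ on the other ten arms. Here $\gamma=3$, since every group not containing $\{1,2,3\}$ has $\chi(G)\ge2$, while $\chi(\{1,2,3\})=0$. For $j=2,3,4$, let $\mu^j_\ba$ equal $p$ if $\ba[j]=1$, and $q$ otherwise.

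Suppose that one policy is optimal on all four. Draw $\xi$ once, and run it on the four instances with independent rewards. A \emph{count} will mean an expected number of rounds divided by $\log T$, in the limit along a subsequence on which the finitely many bounded counts used below converge. The symbol $o(1)$ refers to $L\to\infty$.

By \eqref{eq:sandwich}, the count of suboptimal rounds is at most $10/(3D)$ on $\mu$, and at most $8/D'$ on each $\mu^j$. Call a round \emph{active} if some run is suboptimal in it. Active rounds have count $o(1)$.

\emph{First splice.} Give players 1, 2 and 3 their rewards from the run on $\mu$, and give player 4 its rewards from the run on $\mu^4$. Each player repeats its actions from the corresponding run. Let $N_\bc$ be the count of the spliced arm $\bc\notin\Opt$. Since $\Opt$ does not involve coordinate 4, $\sum_\bc N_\bc\le10/(3D)$.

Apply Lemma~\ref{lem:change} with $\theta=p$ on $\{\bb\in\Opt:\bb[4]=1\}$, with $\theta_\bc\downarrow p$, and with $\theta=\frac12$ elsewhere. Arms of the first kind contribute nothing. Arms of the last kind occur only in active rounds, and contribute at most $4\log2$ per round. So $(3D+D')N_\bc\ge1-o(1)$ for each of the ten arms $\bc$. With the bound on the sum, this forces $N_\bc=(1+o(1))/(3D)$ for each of them.

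\emph{Second splice.} Give player 1 its rewards from the run on $\mu$, and each player $j\ge2$ its rewards from the run on $\mu^j$. Player 1 uses action 2 with count $(8+o(1))/(3D)$. Some spliced arm $\bc$ with $\bc[1]=2$ thus has count at most $(1+o(1))/(3D)$.

Apply Lemma~\ref{lem:change} with $\theta_{(1,1,1,1)}=p$, with $\theta_\bc\downarrow p$, and with $\theta=\frac12$ elsewhere. Arm $\bc$ contributes at most $D+3D'$ per round, hence at most $\frac13+o(1)$. Arm $(1,1,1,1)$ contributes $D$ in a round where the run on $\mu$ is suboptimal, and nothing otherwise. In such a round the first splice plays $(1,2,2,1)$, so the total is again at most $\frac13+o(1)$. The remaining arms occur only in active rounds, and contribute $o(1)$. We obtain $1\le\frac23+o(1)$, which is false for large $L$.
\end{proof}

\section{Discussion and Conclusion}

The optimal coefficient in Problem~C is $C(\mu)$. It lies between the centralized value $\Lambda/M$ and the single-learner value $\Lambda$, and the set of optimal arms determines how large it can be. Neither a unique optimum nor knowledge of the gaps or the horizon is needed for logarithmic regret.

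\textbf{Finite horizons.} Algorithm~\ref{alg} serves to establish the constant and is not meant for practical use. Its list of certificates comes from an existence argument, and its lower-order terms are very large. We therefore report no simulations and claim no improvement over \cite{source} at moderate horizons. We have also excluded means equal to $0$ or $1$.

\textbf{Computing the constant.} We have an explicit value when $\gamma=M$, and a program with one variable per arm when $M=2$. In the remaining cases \eqref{eq:C} is an infimum over plans of unbounded length, because several dissenters must act without seeing one another. We do not know whether it has a finite-dimensional form.

\textbf{The irregular case.} Theorem~\ref{thm:impossible} shows that a single policy must in general pay something extra on some irregular instances. Theorem~\ref{thm:upper} bounds this by $1/(2\Delta_{\max})$, independently of $M$ and $K$. When $\mu^*$ is very close to $1$, that term can exceed $\Lambda$ by a large factor. The exact trade-off between such instances remains open.

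\end{document}
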